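# Optimally Cutting Social Networks with Suppressions Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cascade starts at a fixed source in a hidden independent cascade social network. We ask for a smallest set of agents whose suppression keeps it from reaching the output, when our experiments may suppress agents but may activate only the source. We show that such a set can be found in polynomial time in every network, using only whether each exact value injection query returns zero. The same holds when agents have costs. We can also find the agents on a shortest path from source to output, and on each path of a largest disjoint family. In contrast, learning the answers to all such experiments requires $2^{\Omega(n)}$ queries, even for acyclic networks of bounded degree. Finally, we show that when activations are allowed, $O(n^{3/2}\log n)$ queries find a smallest set.

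*Key words:* value injection queries, social networks, minimum cuts, membership queries

## 1. Introduction

A rumor or an infection begins somewhere in a population, and there is an individual we wish to protect from it. We can isolate other individuals, but we would like to isolate as few as possible. If the network of contacts is known, this is the minimum vertex cut problem. Here the network is hidden, and all we can do is try a set of isolations and see whether it works.

Angluin, Aspnes and Reyzin [2] study hidden **independent cascade networks** [11] under **value injection queries**, which activate some agents, suppress others, and report on one output agent. They show that $\Theta(n^2)$ exact queries are necessary and sufficient to learn a network. They also approximate the best set of agents to activate without learning the network.

We ask the opposite question, about the best set to suppress. It can be stated without mentioning activations, and in the examples above we could hardly start new cascades in order to answer it. So we ask: *can the best set of agents to suppress be found by suppressions alone?*

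The obvious plan is to learn the network first, and we show that this takes exponentially many queries. Our main result is that a minimum cut can nevertheless be found in polynomial time. Equivalently, both sides of Menger's theorem can be computed for an unknown directed graph from an oracle that says only whether a given set of vertices separates the source from the output. The degree of our polynomial is large, and we have not tried to reduce it.

The closest earlier result we know is McCormick's algorithm [13] for Hoffman's abstract flows [9]. It finds a minimum cut using an oracle that returns a path inside a given set *together with the order of its elements*. Suppressions reveal which agents form a path, but in general they do not determine the order. We use Hoffman's idea of splicing paths only in our analysis. What replaces the order in the algorithm is a structural fact about cuts of size two.

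Other work on hidden networks either learns the target or uses a stronger oracle. Monotone read-once formulas, which describe series-parallel networks, are learnable from membership queries [3]. So are undirected networks in which individual *edges* are switched off [5, 15]. Our lower bound shows that this fails for directed networks when vertices are switched off. Minimum cuts have also been found from queries that count the edges leaving a set [10, 16], and bipartite matchings from queries that test for edges directly [4, 14].

Section 2 defines the model. Section 3 gives the algorithm for minimum cuts. Section 4 extends it to costs, shortest paths and disjoint paths. Section 5 proves the exponential lower bound for learning. Section 6 shows that with activations a minimum cut takes polynomially fewer queries than learning does.

## 2. Model

### 2.1. Social Networks

A **social network** $S$ is a directed graph on a set of agents, with a weight $p_{(u,v)}\in(0,1]$ on each edge. Cycles are allowed. There is a **source** $s$ and an **output** $t$. We write $V$ for the set of the other agents and let $n=|V|$. From now on "agent" means a member of $V$. Edges into $s$ or out of $t$ play no role, and we discard them. An algorithm is given only $V$, $s$ and $t$.

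### 2.2. Experiments and Queries

In an experiment, each node is **fired**, **suppressed** or **free**, and each edge is open independently with probability equal to its weight. An **exact value injection query** returns the probability that an open path leads from a fired node to $t$ through free nodes [2].

A **suppression query** fires $s$, leaves $t$ and a set $F\subseteq V$ free, and suppresses $V\setminus F$. We say that $F$ **conducts** if the answer is positive. This happens exactly when some path from $s$ to $t$ has all its agents in $F$.

Our algorithms use only whether an answer is positive. When all weights are $1$, they can therefore be run with ordinary value injection queries, which return one sampled bit.

### 2.3. Routes and Cuts

A **route** is a minimal conducting set. It is the set of agents of a path from $s$ to $t$, and in proofs we order it along that path. We can **trim** any conducting set to a route with $n$ queries, by trying to drop each agent in turn.

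A set $X\subseteq V$ is a **cut** if $V\setminus X$ does not conduct. We assume the target has no edge $(s,t)$, since otherwise it has no cut; one query checks this. Let $\kappa$ be the smallest size of a cut. By Menger's theorem, $\kappa$ is also the largest number of disjoint routes. We refer to [17] for this and other standard facts about flows and matchings.

For $\ell\in\mathbb R_{\ge0}^V$ we write $\ell(F)=\sum_{v\in F}\ell_v$ and call this the **length** of $F$. Given capacities $c\in\mathbb R_{\ge 0}^V$, a **packing** assigns numbers $y_P\ge0$ to routes so that the **load** $\sum_{P\ni v}y_P$ of each agent $v$ is at most $c_v$. Its **value** is $|y|=\sum_P y_P$. Clearly $|y|\le c(X)$ for every cut $X$.

### 2.4. Example: Layers

Divide $V$ into layers $L_1,\dots,L_k$. Put in all edges from $s$ to $L_1$, from each layer to the next, and from $L_k$ to $t$, all of weight $1$. A set conducts exactly when it meets every layer.

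The minimal cuts are the layers, so discarding unnecessary agents from a cut may leave one far larger than $\kappa$. Also, permuting the layers changes no answer. No sequence of suppression queries can tell which agent on a route comes first, or whether a given edge exists.

### 2.5. Derived Networks

Given multiplicities $m_v\in\{0,1,2,\dots\}\cup\{\infty\}$, the **derived network** $S[m]$ has $m_v$ copies of each agent $v$ with $m_v$ finite, and one copy each of $s$ and $t$. It has an edge from each copy of $u$ to each copy of $v$ whenever $S$ has a path from $u$ to $v$ whose interior agents, if any, all have multiplicity $\infty$.

The **projection** of a set of copies consists of the agents they are copies of, together with all agents of multiplicity $\infty$. A set conducts in $S[m]$ exactly when its projection conducts in $S$. Thus one query to $S$ simulates a query to $S[m]$. If some multiplicity is $\infty$, then $S[m]$ may have an edge $(s,t)$.

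## 3. Minimum Cuts

Our main result is the following.

**Theorem 1.** *A minimum cut of any social network can be found deterministically with suppression queries, in time polynomial in $n$.*

We will assign lengths to the agents and repeatedly look for a route that is too short. We first solve this search problem in a network made of two routes, and then reduce the general case to it.

### 3.1. Two Routes

Call a network **robust** if it has no cut of size $0$ or $1$. The **cut graph** of a robust network is the undirected graph on its agents whose edges are the cuts of size two. An agent is **critical** if it belongs to such a cut.

**Lemma 2.** *In a robust network the cut graph is bipartite, and every cut consisting of critical agents contains a cut of size two.*

*Proof.* If there are no critical agents, there is nothing to prove. Otherwise, Menger's theorem gives disjoint routes $P$ and $P'$. Every cut of size two has one agent on each, so the cut graph is bipartite.

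Suppose $X$ is a minimal cut of critical agents with $|X|\ge3$. For each $x\in X$ choose $\bar x$ so that $\{x,\bar x\}$ is a cut. By minimality $\bar x\notin X$, and there is a path $Q_x$ from $s$ to $t$ that meets $X$ only in $x$.

Fix $x\in X$. For every other $w\in X$, the path $Q_w$ avoids $x$ and so contains $\bar x$. If $\bar x$ precedes $w$ on $Q_w$, then $s$ reaches $\bar x$ avoiding $X$. If $\bar x$ follows $w$, then $\bar x$ reaches $t$ avoiding $X$. As $X$ is a cut, the same alternative holds for every $w$. Call $x$ *early* in the first case and *late* in the second.

Two members $x,w$ of $X$ have the same type. Reversing all edges and exchanging $s$ with $t$ if necessary, we may assume both are late. Then $s$ reaches $w$ avoiding $\{x,\bar x\}$. So on whichever of $P,P'$ contains $w$, the member of $\{x,\bar x\}$ comes after $w$; otherwise we could continue to $t$ and avoid that cut. In the same way, on the route containing $x$, the member of $\{w,\bar w\}$ comes after $x$.

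It follows that $x$ and $w$ lie on different routes, since otherwise each would come after the other. Say $x\in P$ and $w\in P'$. Then $\bar w$ follows $x$ on $P$, and $\bar x$ follows $w$ on $P'$.

Take a third member $u$ of $X$, and follow $Q_u$ until it first meets $\{\bar x,\bar w\}$. If it meets $\bar w$, continue along $P$, reaching $t$ without meeting $\{x,\bar x\}$. If it meets $\bar x$, continue along $P'$, reaching $t$ without meeting $\{w,\bar w\}$. Either case is a contradiction. $\square$

In other words, any vertex cover of the cut graph, together with the noncritical agents, conducts. This lets us build conducting sets without knowing any order. Algorithm 1 does so in two ways. The first is good when the noncritical agents are all short, and the second when one of them is long.

**Algorithm 1** The Subroutine Two-Routes (Robust Network $N$, Lengths $\ell$)

```
Find the cut graph of N by suppressing each pair of agents.
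Let K be a vertex cover of the cut graph of minimum length.
Let F1 consist of K and all noncritical agents.
if there is no noncritical agent then return F1.
Delete a noncritical agent of maximum length.
while the remaining network has a noncritical agent do
  Delete it and recompute the cut graph.
end while
Properly 2-color the final cut graph. Let F2 be the shorter color class.
Return the shorter of F1 and F2.
```

**Lemma 3.** *Let $N$ be a robust network with at most $2n$ agents, whose lengths sum to $2$. Two-Routes returns a conducting set in polynomial time, using $O(n^3)$ queries. If $N$ has a conducting set of length at most $1-g$, where $g\ge0$, then the returned set has length at most $1-g/(4n+1)$.*

*Proof.* There are $O(n)$ cut graphs to compute, each with $O(n^2)$ queries. They are bipartite, so $K$ can be found in polynomial time.

Let $h$ be the maximum length of a noncritical agent of $N$, or $0$ if there is none. The set $F_1$ conducts by Lemma 2. Every conducting set is a vertex cover of the cut graph, so
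$$\ell(F_1)\le 1-g+2nh .$$
This proves the bound if $h\le 2g/(4n+1)$.

Deleting a noncritical agent leaves a network robust. The final network is therefore robust, and all its agents are critical. Both color classes are vertex covers, so both conduct. Their lengths sum to at most $2-h$, and hence $\ell(F_2)\le1-h/2$. This proves the bound if $h>2g/(4n+1)$. $\square$

### 3.2. Arbitrary Social Networks

Suppose we have lengths $\ell\ne0$ and, for each agent $v$ with $\ell_v>0$, a route $P_v\ni v$ of length exactly $1$. We call these **supporting routes**.

The subroutine **Find-Short-Route** considers every pair $P,P'$ of supporting routes, including $P=P'$. It forms the derived network in which an agent of length $0$ has multiplicity $\infty$, and every other agent has one copy for each of $P,P'$ that contains it. Copies inherit their lengths. This network is robust, because $P$ and $P'$ give disjoint conducting sets, and its lengths sum to $2$. The subroutine runs Two-Routes on it, projects the result, and trims it to a route. Neither step increases the length. It returns the shortest route obtained from any pair.

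**Lemma 4.** *If some route has length $1-\gamma$, where $\gamma\ge0$, then Find-Short-Route returns a route of length at most $1-\gamma/(10n^2)$.*

*Proof.* Let $Q$ have length $1-\gamma$, and let $v_1,\dots,v_r$ be its agents of positive length, in order. Put $v_0=s$ and $v_{r+1}=t$, and let $P_s$ and $P_t$ be any supporting routes.

For $0\le i\le r$, let $W_i$ be the walk that follows $P_{v_i}$ from $s$ to $v_i$, then $Q$ to $v_{i+1}$, and then $P_{v_{i+1}}$ to $t$. The interior of its middle portion has length $0$. For $1\le i\le r$, the last portion of $W_{i-1}$ and the first portion of $W_i$ together make up $P_{v_i}$, with $v_i$ counted twice. The lengths of the $r+1$ walks, counted with multiplicity, therefore sum to
$$\sum_{i=1}^r(1+\ell_{v_i})=r+1-\gamma .$$

So some $W_i$ has length at most $1-\gamma/(n+1)$. Its agents of positive length give a conducting set in the network derived from $P_{v_i}$ and $P_{v_{i+1}}$. Now apply Lemma 3, using $(n+1)(4n+1)\le10n^2$. $\square$

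Find-Short-Route works only for lengths that have supporting routes, so it is not a general separation oracle. We obtain suitable lengths by minimizing
$$\Phi(\ell)=\sum_{v\in V}\ell_v+\frac1{4n}\sum_{v\in V}\ell_v^2 .$$
Because $\Phi$ is increasing, supporting routes will exist. Because it is strongly convex, each new route will make measurable progress.

**Algorithm 2** Computing the Size of a Minimum Cut

```
if V does not conduct then return 0.
Let 𝒫 consist of one route, and let β = 1/(40n³).
loop
  Let ℓ minimize Φ subject to ℓ ≥ 0 and ℓ(P) ≥ 1 for all P in 𝒫.
  Choose supporting routes for ℓ from 𝒫.
  Let Q be the route returned by Find-Short-Route.
  if ℓ(Q) > 1 − β then return the integer nearest to ℓ(V), and 𝒫.
  Add Q to 𝒫.
end loop
```

**Lemma 5.** *Algorithm 2 returns $\kappa$ in polynomial time. With unit capacities, the returned routes admit a packing of value at least $\kappa-\frac12$.*

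*Proof.* A convex quadratic program with rational data can be solved exactly in polynomial time [12]. If $\ell_v>0$, then some route of $\mathcal P$ through $v$ has length exactly $1$, or we could decrease $\ell_v$. Thus supporting routes exist.

The indicator vector of a minimum cut is always feasible, so $\Phi(\ell)\le\kappa+\frac14$ in every round. Let $\ell$ and $\ell'$ be the minimizers in consecutive rounds. Since $\ell'(Q)-\ell(Q)\ge\beta$, we have $\|\ell'-\ell\|_2^2\ge\beta^2/n$. Since $\ell'$ was feasible in the earlier round, $\nabla\Phi(\ell)\cdot(\ell'-\ell)\ge0$. Hence
$$\Phi(\ell')-\Phi(\ell)\ \ge\ \frac{\|\ell'-\ell\|_2^2}{4n}\ \ge\ \frac{\beta^2}{4n^2},$$
and there are $O(n^9)$ rounds.

In the last round, Lemma 4 shows that every route has length greater than $1-1/(4n)$. There are $\kappa\le n$ disjoint routes, so
$$\kappa-\tfrac14\le\ell(V)\le\Phi(\ell)\le\kappa+\tfrac14 .$$
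The returned integer is therefore $\kappa$.

Finally, let $\ell^*\in[0,1]^V$ minimize the linear function $\ell^*(V)$ under the final constraints. Then $\ell^*(V)+\frac14\ge\Phi(\ell^*)\ge\Phi(\ell)\ge\kappa-\frac14$. By linear programming duality, $\ell^*(V)$ is the largest value of a packing of the routes in $\mathcal P$. $\square$

To finish the proof of Theorem 1, observe that an agent lies in a minimum cut exactly when deleting it lowers $\kappa$ by one. Using Algorithm 2, we find such an agent and suppress it permanently. We repeat until $\kappa=0$.

## 4. Agents with Costs

Some agents may be more expensive to suppress than others. Capacity scaling reduces this case to the previous one.

**Theorem 6.** *Given nonnegative integer costs $c$ written in binary, a cut of minimum cost can be found with suppression queries in polynomial time.*

*Proof.* We first compute the minimum cost $\mathrm{OPT}$. We keep a collection of routes, initially empty, and a basic optimal packing $y$ of these routes with capacities $c$. At most $n$ routes have $y_P>0$. We also keep a scale $\delta$, initially $c(V)+1$, and maintain
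$$0\le \mathrm{OPT}-|y|\le4n^2\delta. \tag{1}$$

Call a route *heavy* if $y_P\ge\delta$, and let $k$ be the number of heavy routes. Call an agent *slack* if its load is at most $c_v-\delta$. Let $m_v$ be the number of heavy routes through $v$, plus one if $v$ is slack. The network $S[m]$ has at most $n(n+1)$ agents and at least $k$ disjoint routes. We run Algorithm 2 on it.

Suppose the answer is at least $k+1$. We project the returned routes, trim them, and add them to the collection. By Lemma 5, they admit a packing of value $k+\frac12$ with capacities $m$. Subtracting $\delta$ from each heavy route and adding $\delta$ times this packing respects the capacities $c$. So when we recompute $y$, its value grows by at least $\delta/2$.

Suppose instead that the answer is $k$. Consider a cut of size $k$ in $S[m]$, and let $X$ be the set of agents that have no copy outside it. Then $X$ is a cut of $S$ with $m(X)\le k$. Every heavy route meets $X$, so each meets it exactly once and no agent of $X$ is slack. The other routes carry less than $n\delta$ in total. Therefore
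$$\mathrm{OPT}\le c(X)\le\sum_Py_P\,|P\cap X|+n\delta\le|y|+n^2\delta+n\delta\le|y|+2n^2\delta .$$
We may then halve $\delta$ and keep (1).

By (1), there are at most $8n^2$ improvements at each scale. Once $4n^2\delta<1$, we have $\mathrm{OPT}=\lceil|y|\rceil$.

To obtain the cut itself, number the agents $1,\dots,n$ and use the costs $2^nc_i+2^{i-1}$. The optimal cut for these costs is also optimal for $c$, and the last $n$ bits of its cost list its members. $\square$

The learning algorithm of [2] finds shortest paths by activating agents level by level. Suppressions turn out to be enough to find the agents on a shortest path from the source.

**Corollary 7.** *If $V$ conducts, then for any nonnegative rational lengths a shortest route can be found with suppression queries in polynomial time.*

*Proof.* By the max-flow min-cut theorem, the polyhedron
$$\{x\ge0:\ x(X)\ge1\text{ for every cut }X\}$$
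consists of the vectors that dominate a convex combination of indicator vectors of routes. Its vertices are therefore routes. Theorem 6 gives a separation oracle for it. For a rational polyhedron with inequalities of polynomial encoding length, such an oracle suffices to find an optimal vertex, when one exists, in polynomial time [8]. $\square$

**Corollary 8.** *A family of $\kappa$ disjoint routes can be found with suppression queries in polynomial time.*

*Proof.* Assume $\kappa>0$. Delete agents for as long as this leaves $\kappa$ unchanged. Every remaining agent then lies in a minimum cut.

Run the scaling procedure with unit costs until $4n^2\delta<1/n!$. The entries of a basic packing have a common denominator of at most $n!$, so now $|y|=\kappa$. Let $Q$ be any route with $y_Q>0$. We claim that $Q$ belongs to a family of $\kappa$ disjoint routes. Given the claim, we output $Q$, delete its agents and repeat.

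Let $\ell$ be the average of the indicator vectors of all minimum cuts. Every agent has positive length, the total length is $\kappa$, and every route has length at least $1$. By complementary slackness, every agent has load $1$ and every route used by $y$ has length $1$.

Let $d(v)$ be the length of a shortest path from $s$ to $v$, not counting $v$. The routes used by $y$ are shortest paths, so each of their edges $(u,v)$ between agents has $d(u)+\ell_u=d(v)$. Thus, for each $\tau\in(0,1)$, the flow of $y$ forms a fractional perfect matching from $\{u:d(u)+\ell_u=\tau\}$ to $\{v:d(v)=\tau\}$. The route $Q$ uses at most one of its edges. By Birkhoff's theorem, we can choose a perfect matching in its support, containing that edge if there is one.

Together these matchings partition the agents into paths of length $1$, each beginning at an out-neighbor of $s$ and ending at an in-neighbor of $t$. There are $\kappa$ of them, and $Q$ is one. $\square$

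## 5. Limitations of Suppression

Say that an algorithm **learns** a network by suppression if, using suppression queries, it outputs a hypothesis of any form that gives the correct answer to every suppression query. We show that the preceding results cannot be obtained by learning. The counting step is the familiar one for singletons [1].

**Theorem 9.** *For $n=6m$, any randomized algorithm that learns by suppression with success probability at least $\frac12$ must make at least $2^{m-1}-1$ queries in the worst case. This holds even for acyclic networks with all weights $1$ and all in-degrees and out-degrees at most $4$.*

*Proof.* The agents are $x_i^b,y_i^b,z_i^b$ for $1\le i\le m$ and $b\in\{0,1\}$. For all $b,c\in\{0,1\}$ and all applicable $i$, the network $S_0$ has the edges
$$s\to x_1^b,\qquad x_i^b\to x_{i+1}^c,\qquad y_{i+1}^b\to y_i^c,\qquad y_1^b\to t,$$
$$x_i^b\to y_i^{1-b},\qquad x_i^b\to z_i^{1-b}\to y_i^b .$$
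For $\sigma\in\{0,1\}^m$, the network $S_\sigma$ has these edges and also
$$x_m^b\to z_1^{\sigma_1}\to z_2^{\sigma_2}\to\cdots\to z_m^{\sigma_m}\to y_m^c .$$
All these networks are acyclic and satisfy the degree bound.

Let $F_\sigma=\{x_i^{\sigma_i},y_i^{\sigma_i},z_i^{\sigma_i}:1\le i\le m\}$. This set conducts in $S_\sigma$. It does not conduct in $S_0$, where only its $x$ agents are reached. We claim that the two networks agree on every other set.

Suppose $F$ conducts in $S_\sigma$, along a path $\pi$, but not in $S_0$. We show by induction on $i$ that there is a bit $b_i$ with
$$x_i^{b_i},y_i^{b_i}\in F\qquad\text{and}\qquad x_i^{1-b_i},y_i^{1-b_i},z_i^{1-b_i}\notin F.$$
Assume this for all $j<i$. Within $F$, the agent $x_j^{b_j}$ has edges only to agents $x_{j+1}^c$, and $y_j^{b_j}$ has edges only from agents $y_{j+1}^c$. Following $\pi$ forward from $s$ and backward from $t$, we see that $F$ contains some $x_i^b$ and some $y_i^c$.

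In $S_0$, every such $x_i^b$ is reached from $s$ within $F$, and every such $y_i^c$ reaches $t$. Since $F$ does not conduct in $S_0$, we must have $b=c$ for every such pair, and $z_i^{1-b}\notin F$. This completes the induction.

The path $\pi$ must now leave $x_m^{b_m}$ for $z_1^{\sigma_1}$. Whenever it reaches $z_i^{\sigma_i}$, that agent is in $F$, so $\sigma_i=b_i$. Its edge in $S_0$ leads to $y_i^{1-b_i}\notin F$, so for $i<m$ the path continues to $z_{i+1}^{\sigma_{i+1}}$. Hence $b_i=\sigma_i$ for all $i$, and $F=F_\sigma$.

Fix the random choices of an algorithm making at most $q$ queries, and run it on $S_0$. For all but $q$ values of $\sigma$, it behaves identically on $S_\sigma$, and its hypothesis is correct for at most one of those values. Its success probability for uniform $\sigma$ is thus at most $(q+1)/2^m$. $\square$

## 6. Finding Cuts with Activations

With activations, we could learn the network in $O(n^2)$ queries [2] and then compute a cut. Here too it is cheaper not to learn.

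**Theorem 10.** *If any agent may be fired, a minimum cut can be found in polynomial time with $O(n^{3/2}\log n)$ exact value injection queries, using only whether each answer is zero.*

We simulate the blocking flow method of Even and Tarjan [6], much as Nisan [14] does for bipartite matching. The new difficulty is that an edge can be seen only if its head is connected to the output by free agents. We arrange this by giving backward arcs length zero. Arcs of length zero are used for a different purpose by Goldberg and Rao [7].

First we find the in-neighbors of $t$ with $n$ queries. We never fire them again, and we disregard their other outgoing edges, which affect no cut. Call a set $B\subseteq V$ **rooted** if each of its agents reaches $t$ within $B$ by edges already found.

**Lemma 11.** *Let $B$ be rooted, and let $A\subseteq(V\cup\{s\})\setminus B$ contain no in-neighbor of $t$. With $O(\log n)$ queries we can find an edge from $A$ to $B$, or determine that there is none.*

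*Proof.* Fire $A$, leave $B$ and $t$ free, and suppress the rest. The answer is positive exactly when such an edge exists, so binary search on $A$ finds a tail $u$. Sort $B$ by distance to $t$ along known edges within $B$. Every prefix of this list is rooted. Binary search finds the shortest prefix to which $u$ has an edge, and its last agent is the head. $\square$

*Proof of Theorem 10.* Split each agent $v$ into an arc $v^-\to v^+$, and replace each edge $(u,v)$ by $u^+\to v^-$, where $s^+=s$ and $t^-=t$. All capacities are $1$. We keep an integral flow $f$ without cycles, carried by known edges. We omit residual arcs into $s$ and out of $t$. Each $v^-$ has at most one outgoing residual arc, and each $v^+$ has at most one incoming residual arc. Arc-disjoint augmenting paths therefore share no interior node.

Give forward residual arcs length $1$ and backward arcs length $0$. Let the *level* $d(x)$ be the distance from $x$ to $t$. Call an arc *admissible* if the level drops along it by exactly its length. Note that $d(v^+)\le d(v^-)$ for every agent $v$. Also, $d(w^-)=d(v^+)$ when flow passes from an agent $v$ to an agent $w$.

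A phase has two parts. First, breadth-first search from $t$ computes the levels, recording the edges it uses. Second, depth-first search from $s$ follows admissible arcs through *live* nodes. All nodes start live. A node is retired when it has no admissible arc to a live node. When the search reaches $t$, it records the path, retires its interior nodes and starts again. At the end we augment along the recorded paths and cancel any flow cycles.

The only arcs we may not know are forward arcs $u^+\to w^-$. To find them we use
$$B_j=\{v: d(v^-)<j\}\ \cup\ \{v: d(v^-)=j\text{ and }v^-\text{ is live}\}.$$
We claim that $B_j$ is rooted. Let $v\in B_j$. If $v$ carries no flow, breadth-first search recorded an edge from $v$ to $t$ or to an agent $w$ with $d(w^-)<d(v^-)$. Otherwise, let $w$ follow $v$ in the flow. If $w\in B_j\cup\{t\}$, we use the edge $(v,w)$.

In the remaining case, $w^-$, $v^+$ and $v^-$ all have level $j$, the node $w^-$ is retired, and $v^-$ is live. The only arc out of $w^-$ is admissible and leads to $v^+$, so $v^+$ is retired too. Since $v^+$ has an admissible arc to the live node $v^-$, it must lie on a recorded path. That path left $v^+$ by a known edge to level $j-1$, and we use this edge. Each chosen edge lowers the level, or keeps it and advances along the acyclic flow. This proves the claim.

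Breadth-first search finds the forward arcs into level $j$ by applying Lemma 11 repeatedly, with $B=B_j$ and with $A$ the set of $u$ for which $u^+$ is unlabeled. Depth-first search at a node $u^+$ of level $j+1$ applies it with $A=\{u\}$. In both cases in-neighbors of $t$ are excluded, as their arcs are known. The relations between levels noted above show that $A$ is disjoint from $B_j$ and that no flow edge leads from $A$ to $B_j$. (The head of a flow edge from $s$ has infinite level.) So every edge found is a forward arc into a live node of level $j$. Each search enters each node at most once, and a phase takes $O(n\log n)$ queries.

After augmenting, the old levels are still lower bounds on distances, and no reversed arc is admissible with respect to them. The recorded paths form a maximal disjoint family of admissible paths, so $d(s)$ strictly increases. Canceling a flow cycle lowers no distance, because its nodes were at distance $0$ from one another. After $p>1$ phases, the missing flow decomposes into disjoint augmenting paths with at least $p-1$ interior nodes each. Its value is then at most $2n/(p-1)$, so there are $O(\sqrt n)$ phases in all.

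When $d(s)=\infty$, the arcs of the split graph entering the set of nodes of finite level are $\kappa$ known flow arcs. Choosing an agent at one end of each gives a minimum cut. $\square$

## 7. Open Problems

The true query complexity of finding a minimum cut remains open in both models. Joining an unknown set of agents to both $s$ and $t$ by edges of weight $1$ shows that $\Omega(n)$ of our queries are needed. We do not know whether nearly linearly many suffice with activations, or whether activations help at all. A combinatorial algorithm for Theorem 1 with a small exponent would also be valuable.

Our cuts reduce the output probability to zero, and recognizing zero requires exact queries when the weights are arbitrary. One could instead ask for a small set that brings the probability below a given threshold, using only sampled answers.

Finally, the networks of Theorem 9 have edges of weight $1$, which hide the presence of other paths. If all weights are less than $1$, an exact answer is affected by every path through the free agents. We do not know whether such networks can be learned with polynomially many suppression queries.
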